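# A Short Proof of the Seeding Guarantee for Assumption-Free K-MC²

Claude

*Autonomous unpublished manuscript*

## Abstract

*Assumption-free K-MC²* seeds $k$-Means by replacing each sampling step of k-means++ with a short Markov chain. Bachem, Lucic, Hassani and Krause proved that chains of length $\mathcal O(\frac1\epsilon\log\frac k\epsilon)$ preserve the guarantee of k-means++ up to $\epsilon$ times the variance of the data. We give a short proof of their theorem with its original constants. The algorithm can be made to copy a run of k-means++ until its error falls below an exponentially distributed threshold, and the theorem follows by taking the expectation of the largest threshold. A separate argument, which does not even use the k-means++ guarantee, shows that chains of length $\lceil 4/\epsilon\rceil$ suffice for every $k$.

## 1 Introduction

The seeding step of k-means++ (Arthur & Vassilvitskii, 2007) finds $k$ centers whose expected error is within a factor $\mathcal O(\log k)$ of the optimum, but it reads the whole data set once per center. Assumption-free K-MC² (AFK-MC²), due to Bachem et al. (2016b), reads the data once and then draws each center from a Markov chain. Its guarantee holds for every data set and differs from that of k-means++ only by an additive term.

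The difficulty in the analysis is that the chains may mix more slowly as the solution improves. Bachem et al. observed that slow mixing is harmless once the error is small. To turn this observation into a proof, they track the approximation error through the iterations by an induction. We show that this bookkeeping can be avoided.

**Our contributions.** We

1. prove the main theorem of Bachem et al. (2016b) at full strength from one elementary lemma and one pathwise inequality (Section 3.1), and
2. remove the logarithmic factor from the chain length, by a second argument that relies on no earlier result about k-means++ (Section 3.2).

The first contribution does not depend on the second.

## 2 Background and related work

Let $\mathcal X$ consist of $n$ points in $\mathbb R^d$. For a finite set of centers $C$ and for $A\subseteq\mathcal X$, write

$$\mathrm d(x,C)=\min_{c\in C}\|x-c\|_2,\qquad \phi_C(A)=\sum_{x\in A}\mathrm d(x,C)^2 .$$

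The *quantization error* $\phi_C=\phi_C(\mathcal X)$ never increases when a center is added. Its minimum over sets of $k$ centers is $\phi^k_{OPT}$. Let $\mu(A)$ be the mean of $A$ and $\mathrm{Var}(A)=\phi_{\mu(A)}(A)$. Averaging the identity $\phi_c(A)=\mathrm{Var}(A)+|A|\,\|c-\mu(A)\|_2^2$ over $c\in A$ gives

$$\frac1{|A|}\sum_{c\in A}\phi_c(A)=2\,\mathrm{Var}(A).\tag{1}$$

We assume $\mathrm{Var}(\mathcal X)>0$, since otherwise the first center already has error zero.

**$D^2$-sampling.** The k-means++ seeding picks $c_1\in\mathcal X$ uniformly. It then adds $k-1$ centers, each drawn from

$$p(x\mid C)=\mathrm d(x,C)^2/\phi_C,$$

where $C$ is the current set of centers. If $\phi_C=0$, we take $p(\cdot\mid C)$ to be uniform. Arthur & Vassilvitskii (2007, Theorem 1.1) proved that on every data set the output $C^*$ satisfies

$$\mathbb E[\phi_{C^*}]\le 8(\ln k+2)\,\phi^k_{OPT}.\tag{2}$$

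**Metropolis-Hastings.** Given a target distribution $p$ and a positive proposal distribution $q$, the independence sampler (Hastings, 1970) proposes $y\sim q$ and moves from $x$ to $y$ with probability $\min\{1,\frac{p(y)q(x)}{p(x)q(y)}\}$. We read $t/0$ as $\infty$ for $t>0$; the value given to $0/0$ is immaterial. The transition matrix $K$ satisfies

$$K(x,y)\ge\min\Big\{q(y),\ \frac{p(y)\,q(x)}{p(x)}\Big\},\tag{3}$$

with equality for $x\ne y$. For such pairs, $p(x)K(x,y)=\min\{p(x)q(y),\,p(y)q(x)\}$ is symmetric in $x$ and $y$. Hence $pK=p$.

**Approximation using MCMC.** Bachem et al. (2016a) applied this sampler to $D^2$-sampling with a uniform proposal, under assumptions on the data. Bachem et al. (2016b) removed the assumptions with the proposal

$$q(x)=\frac{\mathrm d(x,c_1)^2}{2\phi_{c_1}}+\frac1{2n}.\tag{4}$$

Theirs is the only earlier proof of Theorem 1 that we know of. We keep their comparison between $q$ and $p(\cdot\mid C)$, and their use of (1) and (2).

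**Other related work.** It is classical that the law of an independence sampler contains a multiple of its target (Liu, 1996; Mengersen & Tweedie, 1996). So is the use of such a decomposition to build a coupling (Nummelin, 1978). Lemma 1 below is an instance of this decomposition, which Grunau & Rozhoň (2020, Appendix D) used for $k$-Means with outliers.

Shah et al. (2025, 2026) study seeding by rejection sampling. They analyze $D^2$-sampling mixed with a fixed proportion of uniform sampling, and the resulting additive errors depend on the ratio $\mathrm{Var}(\mathcal X)/\phi^k_{OPT}$. Shah (2026) treats multiplicative perturbations of $D^2$-sampling. Both 2026 papers use potential arguments, as does our Section A, which adapts the potential of Dasgupta (2013). Sharper forms of (2) were given by Makarychev et al. (2020), Kaplan & Naori (2026) and Reddy (2026).

## 3 Assumption-free K-MC² by coupling

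The proof of Bachem et al. (2016b) has three stages:

1. It imports a bound of Cai (2000) on convergence in total variation.
2. It introduces two tolerances and shows that in each iteration either the error or the total variation distance is small.
3. It relates three recursively defined quantities by induction on the number of remaining centers, splitting the candidate centers into two classes at each step.

We replace the first stage by a direct calculation. The other two disappear once the probability that a chain fails is read as the tail probability of a random threshold. A failure then certifies a bound on the final error, so there are no tolerances to choose and no errors to propagate.

---

**Algorithm 1** AFK-MC² (Bachem et al., 2016b)

**Input:** data $\mathcal X$, number of centers $k$, chain length $m$.

1. Draw $c_1$ uniformly from $\mathcal X$, set $C_1=\{c_1\}$, and compute $q$ from (4).
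2. For $i=2,\dots,k$: draw a state from $q$ and apply $m-1$ steps of the independence sampler with proposal $q$ and target $p(\cdot\mid C_{i-1})$. Call the last state $c_i$ and set $C_i=C_{i-1}\cup\{c_i\}$.
3. Return $C_k$.

---

**Theorem 1** (Bachem et al., 2016b). *For every set $\mathcal X$ of $n$ points in $\mathbb R^d$, every $k\in\mathbb N$ and every $\epsilon\in(0,1)$, Algorithm 1 with $m=1+\frac8\epsilon\log\frac{4k}\epsilon$ satisfies*

$$\mathbb E[\phi_{C_k}]\le 8(\log_2k+2)\,\phi^k_{OPT}+\epsilon\,\mathrm{Var}(\mathcal X).$$

*Step 1 takes time $\mathcal O(nd)$ and step 2 takes time $\mathcal O(\frac1\epsilon k^2d\log\frac k\epsilon)$.*

The logarithm in $m$ may be natural or binary, and $m$ may be rounded in either direction.

### 3.1 Proof of Theorem 1

Let $\tilde p(\cdot\mid C)$ be the law of the next center in Algorithm 1, given $c_1$ and the current centers $C$. Set

$$\eta=\frac{2\phi_{c_1}}m,\qquad\text{so that}\qquad\mathbb E[\eta]=\frac4m\mathrm{Var}(\mathcal X)\quad\text{by (1)}.$$

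**Lemma 1.** *If $c_1\in C\subseteq\mathcal X$, there is a distribution $r(\cdot\mid C)$ on $\mathcal X$ such that*

$$\tilde p(\cdot\mid C)=\big(1-e^{-\phi_C/\eta}\big)\,p(\cdot\mid C)+e^{-\phi_C/\eta}\,r(\cdot\mid C).$$

*Proof.* Drop $C$ from the notation. It suffices to show that $\tilde p\ge(1-e^{-\phi_C/\eta})\,p$ pointwise, which is trivial if $\phi_C=0$. Otherwise let $a=\phi_C/(2\phi_{c_1})\in(0,\frac12]$. Since $\mathrm d(x,c_1)\ge\mathrm d(x,C)$, we have $q\ge ap$. By (3), $K(x,y)\ge ap(y)$ for all $x,y$.

If a state has law $(1-\delta)p+\delta\nu$ for some distribution $\nu$, the next state has law

$$(1-\delta)p+\delta\,\nu K\ \ge\ \big(1-\delta(1-a)\big)\,p .$$

So each step multiplies $\delta$ by $1-a$. The first state has law $q\ge ap$, which allows $\delta=1-a$. Hence $\tilde p\ge(1-(1-a)^m)\,p$, and $(1-a)^m\le e^{-am}=e^{-\phi_C/\eta}$. $\square$

*Proof of Theorem 1.* Let $c_1,c_2^*,\dots,c_k^*$ be a run of k-means++ with output $C^*$. Independently, draw i.i.d. exponential variables $Z_2,\dots,Z_k$ of mean one, and let $Z$ be their maximum ($Z=0$ if $k=1$). Build a second run from the same $c_1$:

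> Copy $c_i=c_i^*$ as long as $\phi_{C_{i-1}}>\eta Z_i$. At the first $i$ with $\phi_{C_{i-1}}\le\eta Z_i$, *switch*: draw $c_i$ from $r(\cdot\mid C_{i-1})$, and draw all later centers as Algorithm 1 does.

The second run has the law of Algorithm 1. To see this, condition on its first $i-1$ centers and on $Z_2,\dots,Z_{i-1}$. If it has not yet switched, it switches now with probability $e^{-\phi_{C_{i-1}}/\eta}$, and independently $c_i^*$ has law $p(\cdot\mid C_{i-1})$. By Lemma 1, $c_i$ then has law $\tilde p(\cdot\mid C_{i-1})$. If it has already switched, this holds by construction.

If the run never switches, then $C_k=C^*$. If it switches in iteration $i$, then $\phi_{C_k}\le\phi_{C_{i-1}}\le\eta Z_i$. So in every outcome

$$\phi_{C_k}\le\phi_{C^*}+\eta Z .$$

The variable $Z$ is independent of $\eta$, and $\mathbb E[Z]\le\int_0^\infty\min\{1,ke^{-z}\}\,dz=1+\ln k$. Therefore

$$\mathbb E[\phi_{C_k}]\le\mathbb E[\phi_{C^*}]+\frac{4(1+\ln k)}m\,\mathrm{Var}(\mathcal X).\tag{5}$$

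The stated $m$ is at least $\frac8\epsilon(1+\ln k)$, so (5) and (2) give the bound, even with $\epsilon/2$ in place of $\epsilon$.

Step 1 computes $n$ distances and builds an alias table, which takes $\mathcal O(n)$ time and yields each sample from $q$ in constant time (Vose, 1991). Step 2 compares each of $(k-1)m$ points with fewer than $k$ centers, since the normalizer $\phi_C$ cancels in the acceptance ratio. This takes time $\mathcal O(mk^2d)$. $\square$

Inequality (5) was derived without any cited result. It transfers to AFK-MC² every bound on the expected error of k-means++, including the sharper forms of (2).

### 3.2 Extension to chain lengths independent of $k$

The factor $1+\ln k$ in (5) arises because we give up on a run after a single failure. Inserting Lemma 1 into the analysis of k-means++ itself removes this factor, and also removes the appeal to (2).

**Theorem 2.** *For every $\mathcal X$ and all $k,m\in\mathbb N$, Algorithm 1 satisfies*

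$$\mathbb E[\phi_{C_k}]\le8(\ln k+2)\,\phi^k_{OPT}+\frac4m\,\mathrm{Var}(\mathcal X).$$

The proof is in Section A. Taking $m=\lceil4/\epsilon\rceil$ gives the error bound of Theorem 1 with a main loop of complexity $\mathcal O(k^2d/\epsilon)$. Absorbing the additive term instead gives a multiplicative guarantee.

**Corollary 1.** *If $\mathrm{Var}(\mathcal X)\le\beta\,\phi^k_{OPT}$ and $m\ge\beta/2$, then $\mathbb E[\phi_{C_k}]\le8(\ln k+3)\,\phi^k_{OPT}$.*

For $\beta\in\mathcal O(k)$ this requires $m=\mathcal O(k)$, whereas the corresponding corollary of Bachem et al. (2016b) uses $m=\Theta(k\log k)$.

## 4 Conclusion

AFK-MC² can be coupled with k-means++ so that it either returns the same centers or has error at most the largest of $k-1$ exponential thresholds. The guarantee of Bachem et al. follows by taking expectations. The lemma behind the coupling also shows, through a potential argument, that the chain length needed for a given additive error does not depend on $k$.

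## A Proof of Theorem 2

This section is not needed for Theorem 1. It uses only Lemma 1 and identity (1).

Let $s(z)=1-e^{-z/\eta}$. By Lemma 1, we may regard each iteration as *exact* with probability $s(\phi_C)$. An exact iteration samples from $p(\cdot\mid C)$, and any other samples from $r(\cdot\mid C)$.

Fix an optimal partition of $\mathcal X$ into $k$ clusters, some possibly empty, so that $\sum_A\mathrm{Var}(A)=\phi^k_{OPT}$. Call a cluster *covered* once it contains $c_1$ or a center from an exact iteration. After $i$ centers have been drawn, let $V_i$ and $U_i$ be the total errors of the covered and the uncovered clusters, and let $u_i$ be the number of uncovered clusters.

**Covered clusters.** The following bound and its argument are due to Arthur & Vassilvitskii (2007).

**Lemma 2.** *For $1\le i\le k$, we have $\mathbb E[V_i]\le8\phi^k_{OPT}$.*

*Proof.* Given that $c_1\in A$, the expected error of the cluster $A$ with respect to $c_1$ is $2\mathrm{Var}(A)$ by (1). Now condition on the past, with current centers $C$, and on $A$ becoming covered in the next iteration. The new center $x\in A$ has law $\mathrm d(x,C)^2/\phi_C(A)$. Averaging $\mathrm d(x,C)^2\le2\,\mathrm d(y,C)^2+2\|x-y\|_2^2$ over $y\in A$ gives

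$$\mathrm d(x,C)^2\le\frac4{|A|}\max\{\phi_C(A),\phi_x(A)\}.$$

The expected new error of $A$ is therefore at most

$$\sum_{x\in A}\frac{\mathrm d(x,C)^2}{\phi_C(A)}\min\{\phi_C(A),\phi_x(A)\}\le\frac4{|A|}\sum_{x\in A}\phi_x(A)=8\,\mathrm{Var}(A).$$

A cluster becomes covered at most once and its error never increases, so summing over the clusters proves the claim. $\square$

**Uncovered clusters.** The number of iterations so far that covered no new cluster is $w_i=u_i-(k-i)\ge0$. Dasgupta (2013) analyzes k-means++ with the potential $w_iU_i/u_i$. We first split $U_i$ into a bounded concave part and a convex remainder:

$$g(z)=\eta\,s(z),\qquad h(z)=z-g(z),\qquad\Psi_i=g(U_i)+\frac{w_i}{u_i}\,h(U_i).$$

The last term is read as zero when $w_i=0$. Since $g'=1-s$ and $h'=s$, both functions are nondecreasing on $[0,\infty)$, $g$ is concave and $h$ is convex. Both vanish at $0$, and $h(z)\le z\,s(z)$. From $w_1=0$ and $w_k=u_k$ we get $\Psi_1\le\eta$ and $\Psi_k=U_k$.

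**Lemma 3.** *For $1\le i<k$, given the history up to the $i$-th center, the expectation of $\Psi_{i+1}-\Psi_i$ is at most $V_i/(k-i)$.*

*Proof.* Write $U,V,u,w$ for the values at time $i$, and note that $U_{i+1}\le U$. If $U=0$, both potentials vanish. Otherwise the next iteration covers a new cluster with probability

$$\sigma=s(U+V)\,\frac U{U+V}\ \ge\ s(U)-\frac VU .$$

If it does not, then $u$ is unchanged and $w$ grows by one. The potential rises by at most $h(U)/u\le s(U)\,U/u$.

If it does, then $w$ is unchanged and $u$ drops by one. Conditionally on this case, each uncovered cluster $A$ is chosen with probability $\phi_{C_i}(A)/U$. By the Cauchy-Schwarz inequality,

$$\mathbb E[U_{i+1}]\le U-\sum_{A\text{ uncovered}}\frac{\phi_{C_i}(A)^2}U\le U-\frac Uu .$$

By concavity, the first term of the potential falls in expectation by at least $g'(U)\,U/u=(1-s(U))\,U/u$. The second term does not rise in expectation. This is clear if $w=0$. If $w\ge1$, then $u\ge2$, and convexity gives $h(U_{i+1})\le h(U)\,U_{i+1}/U$, so that $\mathbb E[h(U_{i+1})]/(u-1)\le h(U)/u$.

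Combining the two cases, the expected change is at most

$$\Big((1-\sigma)\,s(U)-\sigma\big(1-s(U)\big)\Big)\frac Uu=\big(s(U)-\sigma\big)\frac Uu\le\frac Vu\le\frac V{k-i}.\qquad\square$$

*Proof of Theorem 2.* Since $\phi_{C_k}=V_k+\Psi_k$, Lemmas 2 and 3 give

$$\mathbb E[\phi_{C_k}]\le8\phi^k_{OPT}+\mathbb E[\eta]+\sum_{i=1}^{k-1}\frac{8\phi^k_{OPT}}{k-i}\le8(\ln k+2)\,\phi^k_{OPT}+\frac4m\,\mathrm{Var}(\mathcal X).\qquad\square$$
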